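\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title[The Cram\'er--Wold theorem for mixtures]{A short proof of the Cram\'er--Wold theorem for mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Fraiman, Moreno and Ransford proved an abstract Cram\'er--Wold theorem for finite mixtures. They deduced that $(2m-1)(d^2+d-2)/2+1$ lines, in a suitable general position, distinguish any two mixtures of $m$ Gaussian distributions, or of $m$ $t$-distributions, on $\RR^d$. We give a short, self-contained proof of these results, by cancelling the common components of the two mixtures and matching those that remain.

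The proof needs only $m(d^2+d-2)/2+1$ lines, and allows one of the mixtures to have any finite number of components. Examples show that, under the same general-position hypothesis, this number of lines cannot be reduced.
\end{abstract}

\keywords{Cram\'er--Wold theorem, finite mixture, Gaussian distribution, $t$-distribution, pigeonhole principle}

\maketitle

\section{Introduction}

By the theorem of Cram\'er and Wold \cite{CW36}, two different probability measures on $\RR^d$ have different projections on some line. When the measures are known to be of a special form, the search for such a line can often be confined to a finite list drawn up in advance.

Fraiman, Moreno and Ransford \cite{FMR24} showed that this is so for \emph{mixtures}. Their main result is an abstract theorem \cite[Theorem~2.1]{FMR24}, which they apply to Gaussian mixtures and to $t$-mixtures \cite[Theorems~4.1 and~4.2]{FMR24}. Their proof, the only one that we know of, constructs a projection separating one component from all the other components of both mixtures. The applications then draw on three outside results: a Cram\'er--Wold theorem for elliptical distributions \cite{FMR23a}, and the identifiability theorems for Gaussian mixtures \cite{YS68} and for $t$-mixtures \cite{HMG06}.

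The purpose of this note is to give a simpler proof, which needs no separating projection and quotes none of these results. For Gaussian mixtures $P$ and $Q$ with the same projections, it runs as follows. Cancel whatever $P$ and $Q$ have in common, and suppose that some component of $P$ survives. On each line, its projection must equal that of a surviving component of $Q$. By the pigeonhole principle, one component of $Q$ serves for $(d^2+d)/2$ of the lines. The two components then have the same mean and covariance, so they should have been cancelled.

The note is organized as follows.

In Section~\ref{S:mixtures} we use this matching argument to prove the abstract result, Theorem~\ref{T:mixture}. The number $2m-1$ in the original statement is replaced by $m$.

Like the original proof, ours relies on linear independence in dimension one. Section~\ref{S:lindep} derives this directly from the densities, by taking a single limit for each of the two families.

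Section~\ref{S:Gaussian} contains the results for Gaussian mixtures and $t$-mixtures, Theorems~\ref{T:gauss} and~\ref{T:t}. It ends with two examples, not needed for the proofs, which show that the number of lines in these theorems is optimal.

Section~\ref{S:conclusion} comments on the scope of the results.

\section{A Cram\'er--Wold theorem for mixtures}\label{S:mixtures}

\subsection{Introduction}

We follow the terminology of \cite{FMR24}. If $H$ is a subspace of $\RR^d$, then $P_H$ denotes the image of the measure $P$ under orthogonal projection onto $H$. Let $\cP$ be a set of Borel probability measures on $\RR^d$. A collection $\cH$ of subspaces is a \emph{Cram\'er--Wold system} for $\cP$ if the map $P\mapsto(P_H)_{H\in\cH}$ is injective on $\cP$. Apart from \cite{FMR24}, the following results on finite systems are the nearest to ours.

\begin{itemize}
\item A probability measure carried by $m$ points is determined, among all probability measures, by its projections on $m+1$ subspaces, any two of which span $\RR^d$ (R\'enyi \cite{Re52}, Heppes \cite[Theorem~$1'$]{He56}).

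\item The elliptical distributions on $\RR^d$ admit a Cram\'er--Wold system of $(d^2+d)/2$ lines (Fraiman, Moreno and Ransford \cite{FMR23a}).

\item The mixtures of $m$ compactly supported product measures on $\RR^2$ admit a Cram\'er--Wold system of $2m$ lines (Vandermeulen \cite{Va26}).
\end{itemize}

We use none of these, but we borrow an idea from the first. Positive masses cannot cancel under projection, so only the atoms of one of the two measures need to be counted. This idea is explicit in \cite[Lemma~2.2]{FMR23b}. We apply it to components in place of atoms.

\subsection{Mixtures}

By a \emph{$\cP$-mixture} we mean a finite convex combination of members of $\cP$, which are called its \emph{components}. As in \cite{FMR24}, the classes of a partition may be empty.

\begin{theorem}\label{T:mixture}
Fix $m\ge1$, a set $\cP$ of Borel probability measures on $\RR^d$, and a set $\cH$ of subspaces of $\RR^d$, with the following properties.
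\begin{enumerate}[\normalfont(i)]
\item The set $\{R_H:R\in\cP\}$ is linearly independent for every $H\in\cH$.
\item Whenever $\cH$ is partitioned into $m$ classes, one of the classes is a Cram\'er--Wold system for $\cP$.
\end{enumerate}
Let $P$ and $Q$ be $\cP$-mixtures, where $Q$ has at most $m$ components. If $P$ and $Q$ have the same projection on every $H\in\cH$, then they are equal.
\end{theorem}

\begin{remark}
In \cite[Theorem~2.1]{FMR24}, both mixtures have $m$ components, and (ii) is assumed for partitions into $2m-1$ classes. That assumption implies ours, as one sees by adding $m-1$ empty classes. Thus Theorem~\ref{T:mixture} contains the original result.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{T:mixture}]
Suppose that $P\ne Q$. Collecting like terms, write
\[
P-Q=\sum_{i=1}^k a_iP_i-\sum_{j=1}^l b_jQ_j \qquad(a_i,b_j>0),
\]
where the $P_i$ and $Q_j$ are $k+l$ distinct members of $\cP$. Both sums are non-empty, since $P-Q$ has total mass zero, and $l\le m$, since each $Q_j$ is a component of $Q$.

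For $H\in\cH$ we have $\sum_i a_i(P_i)_H=\sum_j b_j(Q_j)_H$. The measure $(P_1)_H$ has positive total coefficient on the left, so by (i) it also occurs on the right, say as $(Q_{j(H)})_H$. By (ii), the index $j(H)$ takes a single value $j$ on some Cram\'er--Wold system for $\cP$. Hence $P_1=Q_j$, a contradiction.
\end{proof}

\section{Linear independence}\label{S:lindep}

\subsection{Introduction}

We now verify hypothesis (i) for the two families of interest. The statements are known, and are usually phrased in terms of identifiability. The Gaussian case goes back to Teicher \cite{Te63}; see also \cite{YS68}. Holzmann, Munk and Gneiting \cite{HMG06} obtain the case of $t$-distributions from a general theory for elliptical families.

Both proofs below follow Teicher's principle of finding one term that dominates the others. For Gaussian densities this is the classical argument. For $t$-densities, the tails alone do not suffice, because two densities with the same number of degrees of freedom decay at the same rate. We look instead at the complex singularity nearest to the real axis. Analytic continuation is a standard way of proving linear independence; see \cite{Ke83,Ku11} for other instances.

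\subsection{Gaussian and $t$-distributions on the line}

Up to normalizing constants, the Gaussian densities and the $t$-densities on $\RR$ are
\[
f_{\mu,\sigma}(s):=e^{-(s-\mu)^2/(2\sigma^2)}
\quad\text{and}\quad
f_{\nu,\mu,\sigma}(s):=\bigl((s-\mu)^2+\nu\sigma^2\bigr)^{-(\nu+1)/2},
\]
where $\mu\in\RR$ and $\sigma,\nu>0$. We do not require $\nu$ to be an integer. These functions are continuous, so a linear relation between the measures yields one between the densities at every point of $\RR$.

\begin{theorem}\label{T:gaussindep}
Functions $f_{\mu,\sigma}$ with distinct pairs $(\mu,\sigma)$ are linearly independent.
\end{theorem}

\begin{proof}
Suppose that $\sum_{j=1}^n\lambda_jf_{\mu_j,\sigma_j}=0$, with distinct pairs and all $\lambda_j\ne0$. Number the terms so that $(\sigma_1,\mu_1)$ is lexicographically largest. Then $f_{\mu_j,\sigma_j}(s)/f_{\mu_1,\sigma_1}(s)\to0$ as $s\to+\infty$ for each $j>1$. Hence $\lambda_1=0$, a contradiction.
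\end{proof}

\begin{theorem}\label{T:tindep}
Functions $f_{\nu,\mu,\sigma}$ with distinct triples $(\nu,\mu,\sigma)$ are linearly independent.
\end{theorem}

\begin{proof}
Suppose that $\sum_{j=1}^n\lambda_jf_j=0$, with all $\lambda_j\ne0$, where
\[
f_j=h_j^{-(\nu_j+1)/2},\qquad h_j(z):=(z-\mu_j)^2+\rho_j^2,\qquad \rho_j:=\sigma_j\sqrt{\nu_j},
\]
and the triples $(\nu_j,\mu_j,\rho_j)$ are distinct. Number the terms so that $\rho_1$ is smallest and, subject to this, $\nu_1$ is largest. Since
\[
\operatorname{Re}h_j(s+iy)=(s-\mu_j)^2+\rho_j^2-y^2>0\qquad(|y|<\rho_1),
\]
the $f_j$ extend holomorphically to the strip $|y|<\rho_1$, and the relation persists there by the identity theorem.

Put $z=\mu_1+iy$ and let $y\uparrow\rho_1$, so that $h_1(z)\downarrow0$ and $f_1(z)\to\infty$. Let $j>1$. If $(\mu_j,\rho_j)\ne(\mu_1,\rho_1)$, then $\operatorname{Re}h_j(z)$ has a positive limit, so $f_j(z)$ stays bounded. Otherwise $h_j=h_1$ and $\nu_j<\nu_1$. In both cases $f_j(z)/f_1(z)\to0$. Hence $\lambda_1=0$, a contradiction.
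\end{proof}

\section{Gaussian mixtures and $t$-mixtures}\label{S:Gaussian}

\subsection{Introduction}

Let $D:=(d^2+d)/2$, the dimension of the space of real quadratic forms on $\RR^d$. Following \cite{FMR23a,FMR24}, we call $S\subset\RR^d$ an \emph{sm-uniqueness set} if no non-zero quadratic form vanishes on all of $S$. We call it a \emph{strong sm-uniqueness set} if no non-zero quadratic form vanishes at $D$ of its points.

We write $N(\mu,\Sigma)$ for the Gaussian measure with mean $\mu$ and positive-definite covariance matrix $\Sigma$. For $x\ne0$, we identify the line $\langle x\rangle$ with $\RR$ by means of $y\mapsto x^Ty$. If $X$ has law $P$, then $P_{\langle x\rangle}$ becomes the law of $x^TX$. In particular,
\begin{equation}\label{E:proj}
N(\mu,\Sigma)_{\langle x\rangle}=N(x^T\mu,\,x^T\Sigma x).
\end{equation}
The vector $x=0$ will not arise. Indeed, any $D-1$ points are zeros of some non-zero quadratic form, so a strong sm-uniqueness set with at least $D$ points cannot contain the origin.

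\subsection{A Cram\'er--Wold theorem for Gaussian mixtures}

The next result contains \cite[Theorem~4.1]{FMR24}, which requires $(2m-1)(D-1)+1$ vectors.

\begin{theorem}\label{T:gauss}
Let $S\subset\RR^d$ be a strong sm-uniqueness set with at least $m(D-1)+1$ elements. Let $P$ and $Q$ be finite Gaussian mixtures on $\RR^d$, where $Q$ has at most $m$ components. If $P$ and $Q$ have the same projection on $\langle x\rangle$ for every $x\in S$, then they are equal.
\end{theorem}

\begin{proof}
In Theorem~\ref{T:mixture}, let $\cP$ consist of the Gaussian measures and let $\cH$ consist of the lines $\langle x\rangle$ with $x\in S$. Hypothesis (i) follows from \eqref{E:proj} and Theorem~\ref{T:gaussindep}.

A partition of $\cH$ into $m$ classes induces one of $S$, and some class contains a set $S_0$ of $D$ vectors. If $N(\mu,\Sigma)$ and $N(\mu',\Sigma')$ have the same projections on the lines of this class, then by \eqref{E:proj} the two quadratic forms
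\begin{equation}\label{E:forms}
x\mapsto\bigl(x^T(\mu-\mu')\bigr)^2
\quad\text{and}\quad
x\mapsto x^T(\Sigma-\Sigma')x
\end{equation}
vanish on $S_0$, and hence everywhere. Thus $\mu=\mu'$ and $\Sigma=\Sigma'$, which proves~(ii).
\end{proof}

\begin{remark}
The two forms \eqref{E:forms} take the place of the Cram\'er--Wold theorem for elliptical distributions. They express the elementary part of that theorem, which is all that is needed here. In particular, the use of the first form amounts to the observation in \cite{FMR23a} that sm-uniqueness sets span $\RR^d$.
\end{remark}

\subsection{A Cram\'er--Wold theorem for $t$-mixtures}

The multivariate $t$-distribution $t(\nu,\mu,\Sigma)$ is the law of $\mu+Z/\sqrt{W/\nu}$, where $Z\sim N(0,\Sigma)$ and $W\sim\chi^2_\nu$ are independent. Equivalently, its density is proportional to
\[
\bigl(1+(y-\mu)^T\Sigma^{-1}(y-\mu)/\nu\bigr)^{-(\nu+d)/2}\qquad(y\in\RR^d).
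\]
The following result contains \cite[Theorem~4.2]{FMR24}.

\begin{theorem}\label{T:t}
Theorem~\ref{T:gauss} remains true for mixtures of multivariate $t$-distributions, where $\nu>0$ may vary from one component to another.
\end{theorem}

\begin{proof}
From the first description of $t(\nu,\mu,\Sigma)$, we have
\begin{equation}\label{E:tproj}
t(\nu,\mu,\Sigma)_{\langle x\rangle}=t(\nu,\,x^T\mu,\,x^T\Sigma x).
\end{equation}
Theorem~\ref{T:tindep} therefore gives hypothesis (i) of Theorem~\ref{T:mixture}. It also shows that the projection \eqref{E:tproj} determines $\nu$, $x^T\mu$ and $x^T\Sigma x$. Hypothesis (ii) now follows as before, using the forms \eqref{E:forms}.
\end{proof}

This completes the proof of the three theorems from \cite{FMR24}.

\subsection{Two examples}

It remains to show that, for $d\ge2$, the number $m(D-1)+1$ cannot be replaced by $m(D-1)$. This is known for $m=1$ and for $d=m=2$ \cite[Theorem~4.5 and Example~4.6]{FMR24}. We assume from now on that $m\ge2$.

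We use the alternate vertices of a regular $2m$-gon. This device comes from the theory of discrete measures \cite{Re52,He56}, and is applied to Gaussian means in \cite[Example~4.7]{FMR24}. Here we place the polygon in the space of covariance matrices.

\begin{lemma}\label{L:polygon}
Let $\alpha,\beta$ be linearly independent quadratic forms on $\RR^d$. For $0\le j<m$, set
\[
\phi_j:=\frac{(4j+1)\pi}{4m},\qquad g_j:=\alpha-(\cot\phi_j)\beta,\qquad Z_j:=\{x:g_j(x)=0\}.
\]
There are two different mixtures $P,Q$ of $m$ Gaussian measures such that $P_{\langle x\rangle}=Q_{\langle x\rangle}$ for all non-zero $x\in Z_0\cup\dots\cup Z_{m-1}$.
\end{lemma}

\begin{proof}
For $k\in\ZZ$, put $\theta_k:=(4k-1)\pi/(4m)$, and define a symmetric matrix $\Sigma_k$ by
\[
x^T\Sigma_kx=K\|x\|^2+\alpha(x)\cos\theta_k+\beta(x)\sin\theta_k.
\]
This gives $2m$ distinct matrices, indexed by $k$ modulo $2m$, and we fix $K$ so large that all are positive definite. Let $P$ and $Q$ be the averages of $N(0,\Sigma_k)$ over the even and the odd residues respectively. Choosing $x$ so that the $2m$ numbers $x^T\Sigma_kx$ are distinct, we see from Theorem~\ref{T:gaussindep} that $P\ne Q$.

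If $x\in Z_j$, then $(\alpha(x),\beta(x))=r(\cos\phi_j,\sin\phi_j)$ for some $r\in\RR$, and so
\[
x^T\Sigma_kx=K\|x\|^2+r\cos\bigl((k-j-\tfrac12)\pi/m\bigr).
\]
This is unchanged by the reflection $k\mapsto 2j+1-k$, which interchanges the even and odd residues. By \eqref{E:proj}, $P_{\langle x\rangle}=Q_{\langle x\rangle}$.
\end{proof}

The task is now to find a strong sm-uniqueness set of $m(D-1)$ vectors in $\bigcup_jZ_j$. In the plane, where $D=3$, this can be done explicitly.

\begin{example}\label{Ex:plane}
Let $S\subset\RR^2$ consist of the $2m$ vectors $(\cos\tau_j,\sin\tau_j)$, where $\tau_j:=(4j+1)\pi/(8m)$ and $0\le j<2m$. This is a strong sm-uniqueness set, yet its lines fail to distinguish two different mixtures of $m$ Gaussian measures.
\end{example}

\begin{proof}
The vectors span distinct lines, and a non-zero quadratic form on $\RR^2$ vanishes on at most two lines through the origin. This proves the first assertion. For the second, apply Lemma~\ref{L:polygon} with $\alpha:=x_1^2-x_2^2$ and $\beta:=2x_1x_2$. At the $j$-th vector we have $(\alpha,\beta)=(\cos2\tau_j,\sin2\tau_j)$, so this vector lies in $Z_j$ if $j<m$, and in $Z_{j-m}$ otherwise.
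\end{proof}

\begin{example}\label{Ex:higher}
For each $d\ge3$, there is a strong sm-uniqueness set of $m(D-1)$ vectors in $\RR^d$ whose lines fail to distinguish two different mixtures of $m$ Gaussian measures.
\end{example}

\begin{proof}
Apply Lemma~\ref{L:polygon} with $\alpha:=x_1x_2$ and $\beta:=x_3^2$. The numbers $c_j:=\cot\phi_j$ are distinct and non-zero, and $Z_j$ contains the points
\[
\gamma_j(u):=(1,\,c_ju_1^2,\,u_1,\dots,u_{d-2})\qquad(u\in\RR^{d-2}).
\]
Substituting $\gamma_j(u)$ into the quadratic monomials other than $x_1x_2$ gives non-zero multiples of distinct monomials in $u$. Every quadratic form $F$ is a linear combination of $g_j$ and these quadratic monomials, so the polynomial $F\circ\gamma_j$ is non-zero unless $F$ is a multiple of $g_j$. Consequently, given finitely many quadratic forms that are not multiples of $g_j$, there is a point of $Z_j$ at which none of them vanishes.

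Starting from the empty set, we choose vectors one at a time, preserving two properties:
\begin{enumerate}[\normalfont(a)]
\item each chosen vector lies in exactly one of the sets $Z_j$;
\item evaluations at any $D$ or fewer chosen vectors are linearly independent functionals on the space of quadratic forms.
\end{enumerate}
Suppose that some $Z_j$ contains fewer than $D-1$ chosen vectors. For each set $E$ of at most $D-1$ chosen vectors, there is a form $F_E$ that vanishes on $E$ and is not a multiple of $g_j$. Indeed, if $|E|\le D-2$, then the forms vanishing on $E$ make up a space of dimension at least two. If $|E|=D-1$, then $E\not\subset Z_j$, and any non-zero form vanishing on $E$ will do.

Now choose $x\in Z_j$ at which none of the forms $F_E$ and $g_l$ $(l\ne j)$ vanishes. Evaluation at $x$ is not in the span of the evaluations at the points of any $E$. Thus $x$ is a new vector, and (a) and (b) are preserved.

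The process ends with $D-1$ vectors in each $Z_j$, and so with $m(D-1)$ vectors in all. By (b), they form a strong sm-uniqueness set.
\end{proof}

Both examples also apply to $t$-mixtures. In Lemma~\ref{L:polygon}, replace $N(0,\Sigma_k)$ by $t(\nu,0,\Sigma_k)$ for a fixed $\nu$, and use \eqref{E:tproj} and Theorem~\ref{T:tindep}.

\section{Concluding remarks}\label{S:conclusion}

For $d=m=2$, Theorem~\ref{T:gauss} requires five lines in place of seven, which confirms the value suggested by calculations reported in \cite[Section~4.5]{FMR24}. More generally, the smaller number of lines may be used in the uniqueness theorems underlying the statistical procedures of \cite{FMR25}.

Examples~\ref{Ex:plane} and~\ref{Ex:higher} show that $m(D-1)+1$ is the exact threshold for a statement about \emph{all} strong sm-uniqueness sets. They do not exclude the possibility that a smaller set, chosen with care or at random, distinguishes all mixtures of $m$ Gaussian measures. We have not addressed that question.

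\end{document}
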